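\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Phase response functions and the sync rate of averaged pulse-coupled oscillators: a short variational proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the synchronization rate theorems of Wang, N\'u\~nez and Doyle. The setting is theirs: the averaged model of pulse-coupled oscillators with equal frequencies, undirected coupling, a global cue, and odd advance-delay phase response functions. Under their synchronization conditions, convergence, both rate bounds, and the growth of these bounds with the global cue and its phase response all follow from one quadratic form. The Gershgorin, diagonal dominance and Perron--Frobenius theorems are not needed, and one integral identity settles the $\tanh$ design. For responses differentiable at zero, the same form gives the exact rate whenever synchronization is exponential. Monotonicity thus holds for the rate itself as well as for its lower bounds.
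\end{abstract}

\section{Introduction}

Pulse-coupled oscillators (PCOs) adjust their phases when they receive pulses from one another. They model biological synchrony \cite{MS} and underlie protocols that align the clocks of wireless nodes \cite{HS}. In such protocols faster synchronization saves energy, and the phase response function can be chosen by the designer \cite{WND,WD12}.

Wang, N\'u\~nez and Doyle \cite{WND} studied this choice for the averaged model of a network driven by a global cue. They gave synchronization conditions in two regimes (their Theorems 1 and 2) and a rate bound in each (Theorem 3). Their main conclusion is that the rate grows with the strength of the global cue and with $Q_g(x)/x$, where $Q_g$ is the response to that cue (Theorem 4). They applied it to a family of $\tanh$ responses (Theorem 5). What their argument shows to be increasing is the rate bound.

The simplest earlier proofs that we know are those of \cite{WND} and, for sinusoidal coupling, \cite{WD13}. Both factor the dynamics through an incidence matrix and state-dependent diagonal matrices. They obtain positivity from Gershgorin's theorem and the nonsingularity of irreducibly diagonally dominant matrices. They obtain monotonicity by shifting to a nonnegative matrix and applying Perron--Frobenius theory. For the $\tanh$ family, \cite{WND} differentiates in the parameter and compares power series.

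Here these steps are replaced by the minimization of one quadratic form $E_r$, in which $r$ bounds the phase deviations. Letting its edge coefficient have either sign puts both regimes into one proof. Strengthening the global cue adds squares to the form, which gives monotonicity. Theorems \ref{th:sync}, \ref{th:mono} and \ref{th:tanh} recover the five theorems of \cite{WND} in this way, with the same bounds. Theorem \ref{th:exact}, which is not needed for those bounds, shows that $r=0$ gives the exact rate. Beyond calculus, we use only Peano's existence theorem and the fact that a quadratic form is minimized and maximized on the unit sphere by eigenvectors for its extreme eigenvalues.

The individual devices are classical. The invariant box and the Lyapunov function $\|\xi\|^2$ are kept from \cite{WND}; see also \cite{JMB}. Positivity of a Laplacian with a leader is well known \cite{HHG}, as is its proof through the quadratic form \cite{FR}. Taking the absolute value of a minimizer is the usual ground state argument \cite{LL}, and clipping a vector field is the truncation used with upper and lower solutions. Finding a rate by linearization is Lyapunov's indirect method \cite{Kh}, applied to leaderless Kuramoto models in \cite{PZ}. Our contribution is the shorter route and its extension from the bounds to the rate.

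\section{Problem Formulation and Model}

Let $\xi_i$ be the phase of node $i\in\{1,\ldots,N\}$ relative to a global cue of period $T>0$. For weak coupling and equal natural frequencies, averaging leads to the model \cite[Eq.~(6)]{WND}
\begin{equation}\label{eq:model}
\dot\xi_i=F_i(\xi):=-\frac{g_i}{T}Q_g(\xi_i)-\frac lT\sum_j a_{ij}Q_l(\xi_i-\xi_j).
\end{equation}
As in \cite{WND}, all theorems concern this model. Every network below is subject to the following assumptions.

\begin{assumption}
The gains satisfy $g_i\ge0$ and $l\ge0$. Moreover $a_{ij}=a_{ji}\in\{0,1\}$ and $a_{ii}=0$.
\end{assumption}

\begin{assumption}\label{as:Q}
For $p\in\{g,l\}$, the function $Q_p$ is odd and $2\pi$-periodic. The quotient $q_p(x)=Q_p(x)/x$, with $q_p(0)=Q_p'(0)$, is continuous on $\mathbb R$ and positive on $(-\pi,\pi)$.
\end{assumption}

\begin{assumption}
Solutions of \eqref{eq:model} are determined by their initial values. This holds, for example, if $Q_g$ and $Q_l$ are Lipschitz.
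\end{assumption}

\begin{remark}
The regularity stated here is tacit in \cite{WND}, which takes positive minima of $Q_p(x)/x$ over intervals containing zero and infers invariance from the field on a boundary. Differentiability at zero plays no role in Theorem \ref{th:sync}. Its proof works with infima over $x\ne0$, provided that they are positive where \cite{WND} requires it.
\end{remark}

Nodes $i$ and $j$ are \emph{neighbors} if $la_{ij}>0$; connectedness and components refer to this relation. Node $i$ is \emph{pinned} if $g_i>0$. Put $d_i=\sum_ja_{ij}$, $g_{\min}=\min_ig_i$ and $G=\operatorname{diag}(g_i)$. The Laplacian $L$, written $BB^T$ in \cite{WND}, is the symmetric matrix with
\[
v^TLv=\sum_{i<j}a_{ij}(v_i-v_j)^2 .
\]

Fix $0<\varepsilon<\pi$ and let $K=[-\varepsilon,\varepsilon]^N$. The \emph{synchronization rate} $\rho$ is the supremum of the $\beta>0$ for which some constant $C$ gives
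\begin{equation}\label{eq:rate}
\|\xi(t)\|\le Ce^{-\beta t}\|\xi(0)\|\quad\text{for all }t\ge0,\ \xi(0)\in K.
\end{equation}
The norm is Euclidean, and $\rho=0$ if there is no such $\beta$.

For $0\le r<\pi$ define
\begin{align}
E_r(v)&=s_g(r)\sum_ig_iv_i^2+l\,s_l(2r)\sum_{i<j}a_{ij}(v_i-v_j)^2,\label{eq:E}\\
\alpha(r)&=\frac1T\min_{\|v\|=1}E_r(v),\label{eq:alpha}
\end{align}
where $s_p(u)=\min_{|x|\le u}q_p(x)$. Always $s_g(r)>0$. The coefficient $s_l(2r)$ is positive for $r<\pi/2$. It is nonpositive for $r\ge\pi/2$, because oddness and periodicity give $Q_l(\pi)=0$.

\section{Synchronization to the Global Cue}

\subsection{The two regimes}

Put $\gamma=\max_{0\le x\le2\varepsilon}(-Q_l(x))$. The hypotheses of \cite{WND} are as follows.

\emph{Case A:} $\varepsilon<\pi/2$, the network is connected, and some node is pinned. The rate bound is
\[
\alpha_1:=\alpha(\varepsilon)=\lambda_{\min}\big(s_g(\varepsilon)G+l\,s_l(2\varepsilon)L\big)/T .
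\]

\emph{Case B:} $\varepsilon\ge\pi/2$, the rate bound
\begin{equation}\label{eq:a2}
\alpha_2:=\big(s_g(\varepsilon)g_{\min}+l\,s_l(2\varepsilon)\lambda_{\max}(L)\big)/T
\end{equation}
is positive, and
\begin{equation}\label{eq:inward}
g_iQ_g(\varepsilon)\ge l\,d_i\gamma\quad\text{for all }i.
\end{equation}

In Case B all nodes are pinned, since $\alpha_2>0$. In Case A we have $\gamma=0$, so \eqref{eq:inward} holds there too.

\begin{remark}
The constants of \cite{WND} are $\sigma_1=\sigma_3=s_g(\varepsilon)$, $\sigma_2=-\sigma_4=s_l(2\varepsilon)$ and $\gamma_2=\gamma$. There \eqref{eq:inward} appears as $g_i\ge ld_i\gamma/\gamma_1$ with $\gamma_1=\min_{[0,\varepsilon]}Q_g$, a number that is zero as printed. Our form follows from $g_i\gamma_1\ge ld_i\gamma$ for any $\gamma_1\le Q_g(\varepsilon)$. It therefore covers the printed condition with its denominator cleared, as well as the natural corrections.
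\end{remark}

\subsection{One proof for both regimes}

Multiply \eqref{eq:model} by $\xi_i$, sum over $i$, and pair the two terms belonging to each edge. Since $Q_l$ is odd, every $\xi\in[-r,r]^N$ satisfies
\begin{equation}\label{eq:energy}
\begin{aligned}
-T\xi^TF(\xi)&=\sum_ig_i\,\xi_iQ_g(\xi_i)\\
&\quad+l\sum_{i<j}a_{ij}(\xi_i-\xi_j)Q_l(\xi_i-\xi_j)\\
&\ge E_r(\xi)\ge T\alpha(r)\|\xi\|^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:sync}
In Cases A and B, every solution starting in $K$ stays in $K$ and satisfies
\begin{equation}\label{eq:decay}
\|\xi(t)\|\le e^{-\alpha(\varepsilon)t}\|\xi(0)\|,\qquad t\ge0.
\end{equation}
Here $\alpha(\varepsilon)=\alpha_1>0$ in Case A, and $\alpha(\varepsilon)\ge\alpha_2>0$ in Case B.
\end{theorem}

\begin{proof}
If $z\in K$ and $z_i=\varepsilon$, then all $z_i-z_j$ lie in $[0,2\varepsilon]$, so \eqref{eq:inward} gives $F_i(z)\le0$. By oddness, $F_i(z)\ge0$ if $z_i=-\varepsilon$. Let $P$ clip each coordinate to $[-\varepsilon,\varepsilon]$. The field $F\circ P$ is bounded and continuous, so by Peano's theorem $\dot\eta=F(P\eta)$ has a solution for all $t\ge0$ with $\eta(0)=\xi(0)$. Its coordinates cannot increase while above $\varepsilon$ or decrease while below $-\varepsilon$. Hence $\eta$ stays in $K$, solves \eqref{eq:model}, and equals $\xi$. Now \eqref{eq:energy} gives $\frac{d}{dt}\|\xi\|^2\le-2\alpha(\varepsilon)\|\xi\|^2$, and \eqref{eq:decay} follows.

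In Case A, $E_\varepsilon(v)$ is a sum of squares. It vanishes only if $v$ is constant and is zero at a pinned node, that is, only if $v=0$. Thus $\alpha(\varepsilon)>0$. In Case B, $s_l(2\varepsilon)\le0$ and $v^TLv\le\lambda_{\max}(L)\|v\|^2$ give $E_\varepsilon(v)\ge T\alpha_2\|v\|^2$.
\end{proof}

\section{Synchronization Rate}

We now strengthen the global cue. Replace the gains by $\tilde g_i\ge g_i$ and the response by $\tilde Q_g$ with $\tilde q_g\ge q_g$ on $(-\pi,\pi)$. Everything else is unchanged, and tildes mark the quantities of the new network.

\begin{theorem}\label{th:mono}
For $0\le r<\pi/2$ we have $\tilde\alpha(r)\ge\alpha(r)$. The inequality is strict if either
\begin{itemize}
\item[(i)] every component has a node with $\tilde g_k>g_k$, or
\item[(ii)] every component has a pinned node, and $\tilde q_g>q_g$ on $[-r,r]$.
\end{itemize}
Cases A and B are preserved by the replacement. In Case A, $\alpha_1$ increases strictly if any one gain does. In Case B, $\alpha_2$ does not decrease, and it increases strictly if $g_{\min}$ does. Each bound increases strictly if $\tilde q_g>q_g$ on $[-\varepsilon,\varepsilon]$.
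\end{theorem}

\begin{proof}
Put $\Delta_i=\tilde g_i\tilde s_g(r)-g_is_g(r)\ge0$, and let $v$ minimize $\tilde E_r$ on the unit sphere. Then
\begin{equation}\label{eq:compare}
T\tilde\alpha(r)=E_r(v)+\sum_i\Delta_iv_i^2\ge T\alpha(r)+\sum_i\Delta_iv_i^2 .
\end{equation}
Under (i) or (ii), every component has a node with $\Delta_k>0$. It thus suffices to choose $v$ positive throughout one component.

Taking absolute values of the coordinates does not increase $\tilde E_r$, so we may assume $v\ge0$. Suppose that a node with $v_i=0$ has a neighbor with $v_j>0$. Raising $v_i$ to a small $h>0$ lengthens $v$ and changes $\tilde E_r$ by
\[
-2h\,l\,s_l(2r)\sum_ja_{ij}v_j+O(h^2)<0 .
\]
Since $\tilde E_r\ge0$, rescaling to unit length contradicts minimality. So $v$ is positive throughout each component on which it is not identically zero.

The claims for Case A follow with $r=\varepsilon$. Those for Case B are read off from \eqref{eq:a2} and \eqref{eq:inward}.
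\end{proof}

This completes the proof of what Theorems 1--4 of \cite{WND} establish. A lower bound can increase while the quantity it bounds does not, so we also identify $\rho$.

\begin{theorem}\label{th:exact}
If $\rho>0$, in particular in Cases A and B, then
\begin{equation}\label{eq:exact}
\rho=\alpha(0)=\lambda_{\min}\big(Q_g'(0)G+l\,Q_l'(0)L\big)/T .
\end{equation}
Suppose that $\rho$ and $\tilde\rho$ are both positive, which is automatic if the original network is in Case A or B. Then $\tilde\rho\ge\rho$. The inequality is strict if $\tilde Q_g'(0)>Q_g'(0)$, or if a gain is raised in every component.
\end{theorem}

\begin{proof}
Take any $\beta>0$ and $C$ satisfying \eqref{eq:rate}, and let $0<r<\pi/2$. There is a time $t_r$, independent of $\xi(0)\in K$, after which $\|\xi(t)\|\le r$. By \eqref{eq:energy},
\[
\|\xi(t)\|\le Ce^{-\alpha(r)(t-t_r)}\|\xi(0)\|
\]
for $t\ge t_r$. This also holds for $t<t_r$, since $\alpha(r)\ge0$. Hence $\rho\ge\alpha(r)$, and letting $r\to0$ gives $\rho\ge\alpha(0)$.

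Conversely, $F(\xi)=-M\xi+o(\|\xi\|)$, where $M$ is the symmetric matrix of the form $E_0/T$. Let $v$ be a unit vector with $Mv=\alpha(0)v$, and start at $\xi(0)=\delta v$ with $0<\delta\le\varepsilon$. Since $\|\xi(t)\|\le C\delta$, the function $y=v^T\xi$ satisfies $\dot y=-\alpha(0)y+o(\delta)$ as $\delta\to0$, uniformly in $t$. For each fixed $t$, therefore,
\[
\delta e^{-\alpha(0)t}+o(\delta)=y(t)\le C\delta e^{-\beta t}.
\]
Divide by $\delta$, let $\delta\to0$, and then let $t\to\infty$. This gives $\beta\le\alpha(0)$ and proves \eqref{eq:exact}.

Finally, $\alpha(0)>0$ forces a pinned node in every component, since $E_0$ vanishes on the indicator vector of a component without one. The comparison is now Theorem \ref{th:mono} with $r=0$.
\end{proof}

\begin{remark}
The conditions for strictness cannot simply be dropped. By \eqref{eq:exact}, raising $Q_g(x)/x$ only away from zero leaves a positive rate unchanged. For two uncoupled pinned nodes, raising the larger gain has no effect on the rate either.
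\end{remark}

\section{Design of $\tanh$ Phase Response Functions}

The family proposed in \cite{WND}, with its parameter renamed $\mu>0$, is
\[
Q^\mu(x)=\frac{\tanh(x/\mu)}{\tanh(\pi/\mu)}-\frac x\pi,\qquad |x|\le\pi .
\]
It vanishes at $\pm\pi$, so its $2\pi$-periodic extension is odd and Lipschitz. Write $q^\mu(x)=Q^\mu(x)/x$.

\begin{theorem}\label{th:tanh}
Each $Q^\mu$ satisfies Assumption \ref{as:Q}. For every $|x|<\pi$, the value $q^\mu(x)$ increases strictly as $\mu$ decreases. Consequently, for $Q_g=Q^\mu$, decreasing $\mu$ preserves Case A or B and strictly increases the corresponding bound $\alpha_1$ or $\alpha_2$. Of any two values of $\mu$ for which $\rho>0$, the smaller has the strictly larger rate.
\end{theorem}

\begin{proof}
Let $\phi(u)=1-u/\sinh u$. Since $\sinh$ is strictly convex on $[0,\infty)$, with value $0$ and slope $1$ at the origin, $\phi$ is positive and strictly increasing on $(0,\infty)$. We have
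\begin{equation}\label{eq:tanh}
\log\frac{\pi\tanh(x/\mu)}{x\tanh(\pi/\mu)}=\int_{|x|}^{\pi}\phi\Big(\frac{2s}{\mu}\Big)\frac{ds}{s}.
\end{equation}
Indeed, both sides are even, vanish at $x=\pi$, and have derivative $2/(\mu\sinh(2x/\mu))-1/x$ on $(0,\pi)$. The identity extends to $x=0$ by continuity.

The left side is $\log(1+\pi q^\mu(x))$. For $|x|<\pi$, the right side is positive and increases strictly as $\mu$ decreases. This proves the claims about $q^\mu$. The rest follows from Theorems \ref{th:mono} and \ref{th:exact}.
\end{proof}

\section{Examples}

Formula \eqref{eq:exact} shows how much the design can achieve. Assume $\rho>0$ and $Q_g=Q^\mu$.

If all gains equal $g$, then $\lambda_{\min}(L)=0$ gives
\[
\rho=\frac gT\left(\frac{\coth(\pi/\mu)}{\mu}-\frac1\pi\right).
\]
This is independent of the local coupling and is unbounded as $\mu\to0$.

If instead some node $j$ is not pinned, testing \eqref{eq:alpha} with the $j$th coordinate vector gives
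\[
\rho\le l\,d_jQ_l'(0)/T\quad\text{for every }\mu .
\]
The rate still increases as $\mu$ decreases, but it saturates.

These statements concern the averaged model. They agree qualitatively with the simulations in \cite[Tables I and II]{WND}, where the parameter matters much less with one pinned node than with all nodes pinned.

\section{Conclusions}

For the averaged PCO model under Assumptions 1--3, the rate theorems of \cite{WND} follow from the single form \eqref{eq:E}. Its minimum at $r=\varepsilon$ bounds the rate in both regimes, and comparing its coefficients shows the effect of the global cue. Its minimum at $r=0$ gives the exact rate whenever synchronization is exponential. In particular, narrowing the $\tanh$ response strictly increases that rate.

\end{document}
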